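\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\spn}{\operatorname{span}}

\title{\bfseries Subspace-projected proximal gradient trust-region algorithm: breaking the $\epsilon^{-2}$ barrier\\ for sparse and low-rank regularizers}
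\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of gradient evaluations needed to find an $\epsilon$-stationary point of $f+h$, where $f$ is nonconvex with Lipschitz gradient and Hessian, and $h$ is convex. The optimal dimension-free order is $\epsilon^{-7/4}$ when $h=0$, but was recently shown to be $\epsilon^{-2}$ for general $h$. We prove that this barrier disappears for the standard sparsity and rank penalties, provided that $\nabla f$ is bounded on the initial sublevel set, as it is when $f$ is bounded below. A deterministic trust-region method needs $O(\epsilon^{-7/4})$ gradients for the nuclear norm and the group lasso, which is optimal. It needs $O(\epsilon^{-3/2})$ gradients for the $\ell_1$ norm, which is fewer than any method needs without a regularizer. The bounds do not depend on the dimension and require no nondegeneracy assumption. They come from a new solver for the nonsmooth trust-region subproblem, which retains the square-root speedup of Krylov methods whenever the proximity operator of $h$ is smooth outside a subspace of bounded dimension.
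\end{abstract}

\section{Introduction}

This paper concerns the evaluation complexity of the problem
\begin{align}
 \min_{x\in\RR^d} F(x):=f(x)+h(x), \label{eq_problem}
\end{align}
where $f$ is nonconvex with Lipschitz continuous gradient and Hessian, and $h$ is a known proper, lower semicontinuous, convex function. We seek an \emph{$\epsilon$-stationary point}, meaning a point $x$ with
\begin{align}
 \dist\big(0,\nabla f(x)+\partial h(x)\big)\le\epsilon. \label{eq_stationary}
\end{align}
The proximal gradient method finds one with $O(\epsilon^{-2})$ gradient evaluations.

Nonsmooth trust-region methods try to improve on this by using curvature. Our starting point is the method of Dao, Phan and Roberts \cite{DPR25}, whose projected proximal gradient (PPG) subproblem solver performs well on $\ell_1$-regularized problems. PPG spends one Hessian-vector product on each inner iteration, and such a product costs about as much as a gradient. This raises the question of whether curvature gives any worst-case advantage once these products are counted.

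For general $h$ it does not. Hamaguchi, Marumo and Takeda \cite{HMT26} prove that deterministic methods need $\Omega(\epsilon^{-2})$ gradients, even when $f$ is quadratic and $h$ is the indicator function of a known polytope. Their regularizer is constructed for the purpose, so the question remains open for the penalties used in applications. We answer it for the $\ell_1$ norm, the group lasso and the nuclear norm.

\subsection{Existing Works}

When $h=0$, the bound $O(\epsilon^{-7/4})$ on gradients and Hessian-vector products was obtained, up to logarithmic factors, in \cite{AAB17,CDHS18}, and for a trust-region method in \cite{CRRW21}. Li and Lin \cite{LL23} removed the logarithms. Zhou \cite{Zho26} proved a matching lower bound for deterministic first-order methods, and \cite{ZWZ26} extended it to randomized ones.

For nonsmooth $h$, the guarantees for accelerated proximal gradient methods \cite{GL16} and proximal trust-region methods \cite{ABO22,BK23,DPR25} are at best $O(\epsilon^{-2})$. The subproblem solvers of \cite{BK25,DPR25} enter these analyses through a Cauchy decrease condition. Higher-order methods need $O(\epsilon^{-3/2})$ evaluations of the full Hessian \cite{CGT22}, and \cite{HMT26} attains this together with $O(\epsilon^{-2})$ evaluations of the proximity operator. Approximating the Hessians by finite differences gives $O(\sqrt d\,\epsilon^{-3/2}+d)$ gradients \cite{DG23}, which depends on the dimension. Newton-CG methods have improved complexity for bound constraints \cite{OW21,XW24} and for the $\ell_1$ norm \cite{Zhu25}, but under scaled or relaxed conditions that do not imply \eqref{eq_stationary}. We know of no earlier dimension-free $o(\epsilon^{-2})$ gradient bound for \eqref{eq_stationary} with any of our three penalties and a general nonconvex $f$.

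We use several existing ideas. The surrogate function behind a proximal gradient step on a quadratic is that of \cite{DDD04}. Solving the smooth subproblem on a sequence of subspaces goes back to \cite{GLRT99,Hag01}. Combining iterates to reduce a residual is the principle of Anderson mixing \cite{And65} and residual smoothing \cite{ZW94}, and plain averaging is central to \cite{LL23}. Separating smooth from nonsmooth directions is the theme of $\mathcal{VU}$-theory \cite{LOS00} and partial smoothness \cite{Lew02}. Finally, expansions of matrix functions by divided differences are classical \cite{Bha97} and underlie the theory of their semismoothness \cite{SS02}. The expansion that we need must be uniform in the base point and the dimension.

\subsection{Contributions}

Our first contribution is a subproblem solver. Like PPG, it takes proximal gradient steps on the model. It projects each step onto a subspace on which the Hessian is already known, and pays for a new product only when the projected step stalls. If this happens often with little progress, one least-squares projection of the stored iterates produces an almost stationary point. When the proximity operator is smooth outside $\kappa$ directions (Definition~\ref{def_splitting}), the resulting trust-region method uses
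\begin{align*}
 O(\epsilon^{-3/2})\ \text{iterations},\qquad O(\sqrt{\kappa+1}\,\epsilon^{-7/4})\ \text{gradients},\qquad O(\epsilon^{-2})\ \text{proximal steps}
\end{align*}
(Theorem~\ref{thm_main}). The $\kappa$ directions may change from one iteration to the next.

Our second contribution is to show that the standard penalties have this property, with $\kappa$ controlled by $G/\lambda$. Here $\lambda$ is the penalty weight and $G$ bounds $\|\nabla f\|$ on the initial sublevel set. We assume no strict complementarity, spectral gap or error bound. The resulting dimension-free gradient complexities are as follows (Theorems~\ref{thm_penalties} and~\ref{thm_lower}).
\begin{center}
\begin{tabular}{lll}
 Regularizer & Previously known & This paper\\ \hline
 none & $\Theta(\epsilon^{-7/4})$ \cite{LL23,Zho26} & \\
 arbitrary convex & $\Theta(\epsilon^{-2})$ \cite{HMT26} & \\
 nuclear norm & $O(\epsilon^{-2})$ & $\Theta(\epsilon^{-7/4})$\\
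 group lasso & $O(\epsilon^{-2})$ & $\Theta(\epsilon^{-7/4})$\\
 $\ell_1$ norm & $O(\epsilon^{-2})$ & $O(\epsilon^{-3/2})$
\end{tabular}
\end{center}
In particular, a fixed $\ell_1$ penalty gives a strictly smaller exponent than the smooth problem has. The new upper bounds are proved in full. The two matching lower bounds follow from \cite{Zho26,ZWZ26} by a short reduction.

\subsection{Organization and Notation}

Section~\ref{sec_prelim} states the assumptions. Section~\ref{sec_outer} analyzes the trust-region method and Section~\ref{sec_solver} its subproblem solver. Section~\ref{sec_penalties} treats the penalties.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_B^2=v^\top Bv$. In formal statements, $O(\cdot)$ hides only absolute constants.

\section{Preliminaries}\label{sec_prelim}

\begin{assumption}\label{ass_smooth}
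There are $L,\rho,D>0$ such that:
\begin{enumerate}[(i),nosep]
\item $f$ is twice differentiable, $\|\nabla^2f(x)\|\le L$ for all $x$, and $\nabla^2f$ is $\rho$-Lipschitz continuous;
\item $h$ is proper, lower semicontinuous and convex;
\item the starting point $x_0\in\dom h$ satisfies $F(x_0)-\inf F\le D$.
\end{enumerate}
\end{assumption}

We fix the stepsize $\gamma:=1/(4L)$ and write
\begin{align*}
 P(z):=\prox_{\gamma h}(z)=\argmin_{u\in\RR^d}\Big\{h(u)+\frac1{2\gamma}\|u-z\|^2\Big\},\qquad
 \pi(x):=\frac1\gamma\|P(x-\gamma\nabla f(x))-x\|.
\end{align*}
The map $P$ is nonexpansive, and $u=P(z)$ if and only if $z-u\in\gamma\partial h(u)$ \cite[Chapter~6]{Bec17}. Hence \eqref{eq_stationary} implies $\pi(x)\le\epsilon$, and likewise for every other stepsize. Our bounds therefore also hold for the stationarity measure of \cite{DPR25}.

The structure that we need from $h$ is the following.

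\begin{definition}\label{def_splitting}
A \emph{$(\kappa,M)$-splitting} of $P$ at $z$ consists of a subspace $U$ with $\dim U\le\kappa$ and orthogonal projector $\Pi$, a linear map $J$, and a map $\Gamma\colon U\to U$, such that
\begin{align}
 \|P(z+e)-P(z)-Je-\Gamma(\Pi e)\|\le M\|e\|^2\qquad\text{for all }e\in\RR^d. \label{eq_splitting}
\end{align}
\end{definition}

No smoothness is required of $\Gamma$, and the algorithm never evaluates it.

\begin{assumption}\label{ass_splitting}
There are $\kappa,M\ge0$ and $G>0$ with the following property. Whenever $F(x)\le F(x_0)$ and $\pi(x)\le G$, the map $P$ has a $(\kappa,M)$-splitting at $x-\gamma\nabla f(x)$, for which $\Pi$ and $\Pi J$ are available to the algorithm.
\end{assumption}

\begin{example}
If $h=0$, we can take $\kappa=M=0$ and $J=I$. More generally, if $h(x)=h_0(Ax)$ with $h_0$ convex and $A$ of rank $\kappa$, we can take $U=\operatorname{range}(A^\top)$, $J=I-\Pi$ and $M=0$. For the penalties of Section~\ref{sec_penalties}, we have $\Pi J=0$, and $\Pi$ comes from the same singular value decomposition as $P(z)$.
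\end{example}

Given $x\in\dom h$, $g=\nabla f(x)$ and a symmetric matrix $H$ with $\|H\|\le2L$, define the model
\begin{align}
 q(p):=f(x)+g^\top p+\tfrac12p^\top Hp,\qquad m(p):=q(p)+h(x+p). \label{eq_model}
\end{align}
Put $B:=I-\gamma H$, so that $\frac12I\preceq B\preceq\frac32I$. The proximal gradient step on $m$ from $p$ is
\begin{align}
 T(p):=P(x-\gamma g+Bp)-x. \label{eq_T}
\end{align}
It is the minimizer over $y$ of the surrogate
\begin{align}
 \Theta(y,p):=q(p)+\nabla q(p)^\top(y-p)+2L\|y-p\|^2+h(x+y)=m(y)+2L\|y-p\|_B^2. \label{eq_Theta}
\end{align}
The optimality condition for $y=T(p)$ is
\begin{align}
 4L(p-y)-\nabla q(p)\in\partial h(x+y). \label{eq_subgradient}
\end{align}

\section{Trust-Region Algorithm and Worst-Case Complexity}\label{sec_outer}

\subsection{Main Algorithm}

For a target accuracy $\epsilon$, set
\begin{align}
 \theta:=\frac{\epsilon}{32L},\qquad \bar\rho:=\rho+ML,\qquad \Delta_*:=\frac1{16}\sqrt{\frac{\epsilon}{\bar\rho}},\qquad\text{so that}\quad \bar\rho\Delta_*^2=\frac{L\theta}8. \label{eq_constants}
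\end{align}
We consider accuracies and initial radii $\Delta_0$ with
\begin{align}
 \epsilon\le L^2/\bar\rho\qquad\text{and}\qquad \Delta_*\le\Delta_0\le G/(2L). \label{eq_range}
\end{align}
For any fixed $\Delta_0\in(0,G/(2L)]$, these conditions hold for all small $\epsilon$. The first is equivalent to $\theta\le\Delta_*/2$.

Algorithm~\ref{alg_outer} states the method. A subscript $k$ on $q$, $m$, $T$ or $\Theta$ refers to the model at $x_k$ with Hessian $H_k$. The constants $\rho$, $M$ and $D$ are not inputs.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $x_0\in\dom h$, radius $\Delta_0$, accuracy $\epsilon$ and Lipschitz constant $L$.
\For{$k=0,1,2,\dots$}
 \State Compute $p_k$ and $y_k=T_k(p_k)$, with a model and step satisfying Assumption~\ref{ass_step}.
 \State Set $v_k=\nabla f(x_k+y_k)+4L(p_k-y_k)-\nabla q_k(p_k)$.
 \If{$\|v_k\|\le\epsilon$}
  \State \textbf{return} $x_k+y_k$.
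 \ElsIf{$F(x_k+y_k)\le F(x_k)-\epsilon\Delta_k/256$}
  \State \textit{(Successful)} Set $x_{k+1}=x_k+y_k$ and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_0\}$.
 \Else
  \State \textit{(Unsuccessful)} Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.
 \EndIf
\EndFor
\end{algorithmic}
\caption{Trust-region method for \eqref{eq_problem}.}\label{alg_outer}
\end{algorithm}

By \eqref{eq_subgradient}, $v_k\in\nabla f(x_k+y_k)+\partial h(x_k+y_k)$, so a returned point is always $\epsilon$-stationary. The radius controls $p_k$, the point at which the model gradient is used. The final proximal step to $y_k$ may leave the trust region.

\begin{assumption}\label{ass_step}
At every iteration with $\Delta_k\ge\theta$, the matrix $H_k$ is symmetric and
\begin{align}
 \|H_k-\nabla^2f(x_k)\|\le\frac{L\theta}{16\Delta_k}. \label{eq_hessian}
\end{align}
If also $\Delta_k\le\Delta_*$, then at least one of the following holds:
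\begin{enumerate}[(a),nosep]
\item $\|p_k\|\le\Delta_k$ and $\Theta_k(y_k,p_k)-L\|y_k-p_k\|^2\le m_k(0)-L\theta\Delta_k/4$;
\item $\|p_k\|\le5\Delta_k$ and $\|y_k-p_k\|\le5\theta$.
\end{enumerate}
\end{assumption}

Note that \eqref{eq_hessian} gives $\|H_k\|\le2L$. Section~\ref{sec_solver} shows how to meet the assumption without forming $H_k$.

\subsection{Worst-Case Complexity}

\begin{lemma}\label{lem_success}
Suppose Assumptions~\ref{ass_smooth} and~\ref{ass_step} hold. If $\theta\le\Delta_k\le\Delta_*$, then iteration $k$ either terminates the algorithm or is successful.
\end{lemma}
\begin{proof}
Drop the subscript $k$ and put $r=y-p$. By \eqref{eq_constants}, $\rho\Delta^2\le L\theta/8$.

In case (a), Taylor's theorem and \eqref{eq_hessian} give
\begin{align*}
 e_0&:=|f(x+p)-q(p)|\le\frac{\rho\Delta^3}6+\frac{L\theta\Delta}{32}\le\frac{L\theta\Delta}{16},\\
 e_1&:=\|\nabla f(x+p)-\nabla q(p)\|\le\frac{\rho\Delta^2}2+\frac{L\theta}{16}\le\frac{L\theta}8.
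\end{align*}
Since $\nabla f$ is $L$-Lipschitz continuous,
\begin{align*}
 F(x+y)&\le f(x+p)+\nabla f(x+p)^\top r+\tfrac L2\|r\|^2+h(x+y)\\
 &\le\Theta(y,p)-\tfrac{3L}2\|r\|^2+e_0+e_1\|r\|\\
 &\le\Theta(y,p)-L\|r\|^2+e_0+\frac{e_1^2}{2L}.
\end{align*}
We have $m(0)=F(x)$ and $\theta\le\Delta$, so the right-hand side is at most
\begin{align*}
 F(x)-\Big(\frac14-\frac1{16}-\frac1{128}\Big)L\theta\Delta\le F(x)-\frac{L\theta\Delta}8=F(x)-\frac{\epsilon\Delta}{256}.
\end{align*}

In case (b),
\begin{align*}
 \|v\|\le5L\|r\|+\|\nabla f(x+p)-\nabla q(p)\|\le25L\theta+\frac{25\rho\Delta^2}2+\frac{5L\theta}{16}\le27L\theta<\epsilon,
\end{align*}
so the algorithm terminates.
\end{proof}

We will charge the cost of each iteration to its radius. Write $D_\epsilon:=D+\epsilon\Delta_0$.

\begin{theorem}\label{thm_outer}
Suppose Assumptions~\ref{ass_smooth} and~\ref{ass_step} and condition \eqref{eq_range} hold. Then Algorithm~\ref{alg_outer} returns an $\epsilon$-stationary point, and its radii satisfy
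\begin{align}
 \theta\le\Delta_*/2\le\Delta_k\le\Delta_0,\qquad \sum_k\Delta_k\le768D_\epsilon/\epsilon. \label{eq_radii}
\end{align}
In particular, it performs $O(D_\epsilon\bar\rho^{1/2}\epsilon^{-3/2})$ iterations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_success} and induction, the radius is halved only when it exceeds $\Delta_*$. This gives the first part of \eqref{eq_radii}.

Fix an iteration $K$. Let $\Sigma_s$ and $\Sigma_u$ be the sums of the radii of the successful and unsuccessful iterations before $K$. The acceptance test gives $\Sigma_s\le256D/\epsilon$. The radius updates give $\Delta_K\le\Delta_0+\Sigma_s-\Sigma_u/2$. Hence
\begin{align*}
 \Sigma_s+\Sigma_u+\Delta_K\le2\Delta_0+3\Sigma_s\le768D_\epsilon/\epsilon.
\end{align*}
Every radius is at least $\Delta_*/2$, so the number of iterations is bounded as claimed.
\end{proof}

\section{Subspace-Projected Proximal Gradient Subproblem Solver}\label{sec_solver}

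Fix a model \eqref{eq_model} with $\|H\|\le2L$ and a radius $\Delta\ge\theta$. Ordinary proximal gradient steps reach one of the alternatives in Assumption~\ref{ass_step} after $O(\Delta/\theta)$ products with $H$. We reduce this to $O(\sqrt{(\kappa+1)\Delta/\theta})$.

Algorithm~\ref{alg_inner} maintains a subspace $V$ on which the action of $H$ is stored. No new product is needed to evaluate $T(p)$ or $\|p\|_B$ for $p\in V$, or to project any vector onto $V$ in the $B$-inner product. The algorithm uses a splitting of $P$ at $x-\gamma g$, and its budget of products is
\begin{align}
 N:=2\Big\lceil\sqrt{(2\dim U+1)\Delta/\theta}\Big\rceil. \label{eq_N}
\end{align}
If $\|T(0)\|\ge\Delta/2$, it returns at the first test and the splitting is not needed.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Set $V=\{0\}$, $p=0$, $S=0$ and $n=0$.
\Repeat
 \State Set $y=T(p)$.
 \State \textbf{if} $S+\|y-p\|^2\ge\theta\Delta/4$ or $\|y-p\|\le5\theta$ \textbf{then return} $(p,y)$. \label{line_test}
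 \State Set $p^+=\argmin_{v\in V}\|y-v\|_B$.
 \If{$\|p^+-p\|_B<\theta$}
  \State Increase $n$ by one and store $(p^n,y^n)=(p,y)$.
  \State Replace $V$ by $V+\spn\{y\}$ and set $p^+=y$. \Comment{one product with $H$}
 \EndIf
 \State Add $\|p^+-p\|_B^2$ to $S$ and set $p=p^+$. \label{line_move}
\Until{$n=N$}
\State Let $\mathcal I$ contain $N/2$ indices $j$ with the smallest values of $\|y^j-p^j\|_B$. \label{line_mix}
\State Form the matrix $\Phi$ with columns $\big(1,\ \Pi Bp^j,\ \Pi(y^j-JBp^j)\big)$, $j\in\mathcal I$.
\State Let $W$ be the orthogonal projector onto the row space of $\Phi$.
\State Set $\bar p^{\,i}=\sum_{j\in\mathcal I}W_{ij}p^j$ for $i\in\mathcal I$.
\State \textbf{return} a pair $(\bar p^{\,i},T(\bar p^{\,i}))$ that minimizes $\|T(\bar p^{\,i})-\bar p^{\,i}\|/\theta+\|\bar p^{\,i}\|/\Delta$.
\end{algorithmic}
\caption{Subspace-projected proximal gradient method.}\label{alg_inner}
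\end{algorithm}

The last lines are motivated as follows. The stored residuals $y^j-p^j$ are almost orthogonal, so their average is small. If $T$ were affine, this average would be the residual at the average of the $p^j$. Across a kink of $h$ that identity fails. The matrix $W$ performs an averaging that leaves the input and output of the nonsmooth part of $T$ unchanged. For $U=\{0\}$ it is the ordinary average.

We first analyze the loop. Call each execution of line~\ref{line_move} a \emph{move}, of length $\|p^+-p\|_B$.

\begin{lemma}\label{lem_loop}
The loop of Algorithm~\ref{alg_inner} makes fewer than $\Delta/(2\theta)$ moves. Initially and after each move,
\begin{align*}
 \dim V=n,\quad S<\theta\Delta/2,\quad \|p\|\le\Delta,\quad \|Bp\|\le\Delta,\quad \Theta(T(p),p)\le m(0)-2LS.
\end{align*}
\end{lemma}
\begin{proof}
A move is made only if $\|y-p\|>5\theta$, which implies $\|y-p\|_B>\theta$. Thus every move has length at least $\theta$, whether or not a pair is stored. It also follows that no pair is stored when $y\in V$, so $\dim V=n$.

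In each move, $p^+$ is the $B$-orthogonal projection of $y$ onto the updated space $V$, which contains $p$. Hence
\begin{align}
 \|y-p\|_B^2=\|y-p^+\|_B^2+\|p^+-p\|_B^2. \label{eq_pythagoras}
\end{align}
The move therefore adds at most $\frac32\|y-p\|^2$ to $S$. By line~\ref{line_test}, the new value is less than $\frac38\theta\Delta$. There are thus at most $S/\theta^2<\Delta/(2\theta)$ moves, of total length at most $S/\theta<\Delta/2$. So $\|p\|_B<\Delta/2$, and the bounds on $\|p\|$ and $\|Bp\|$ follow from $\frac12I\preceq B\preceq\frac32I$.

Finally, $\Theta(T(0),0)\le\Theta(0,0)=m(0)$, and \eqref{eq_Theta} and \eqref{eq_pythagoras} give
\begin{align*}
 \Theta(T(p^+),p^+)\le\Theta(y,p^+)=\Theta(y,p)-2L\|p^+-p\|_B^2.
\end{align*}
Summing over the moves proves the last claim.
\end{proof}

The next lemma is the source of the speedup.

\begin{lemma}\label{lem_mix}
Suppose the splitting has a constant $M$ with $M\Delta^2\le\theta/2$. If Algorithm~\ref{alg_inner} reaches line~\ref{line_mix}, then its output $(p,y)$ satisfies $\|p\|\le5\Delta$ and $\|y-p\|\le5\theta$.
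\end{lemma}
\begin{proof}
All indices range over $\mathcal I$. For a family of vectors $(v^j)$, write $\bar v^{\,i}=\sum_jW_{ij}v^j$. Since $W$ is an orthogonal projector, $\sum_i\|\bar v^{\,i}\|^2\le\sum_j\|v^j\|^2$. Writing $\operatorname{avg}$ for the average over $i$, we obtain
\begin{align}
 \big(\operatorname{avg}\|\bar v^{\,i}\|\big)^2\le\operatorname{avg}\|\bar v^{\,i}\|^2\le\max_j\|v^j\|^2. \label{eq_contraction}
\end{align}

\emph{Step 1: the combined residuals are small.} Let $V_j=\spn\{y^1,\dots,y^j\}$, with $V_0=\{0\}$. Write $y^j-p^j=a^j+b^j$, where $b^j\in V_{j-1}$ and $a^j\in V_j$ is $B$-orthogonal to $V_{j-1}$. The $a^j$ are mutually $B$-orthogonal. The test that caused pair $j$ to be stored says that $\|b^j\|_B<\theta$. So \eqref{eq_contraction} gives $\operatorname{avg}\|\bar b^{\,i}\|\le\sqrt2\,\theta$.

Each of the $N$ stored pairs contributed $\|y^j-p^j\|_B^2$ to $S<\theta\Delta/2$. By the choice of $\mathcal I$,
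\begin{align*}
 \|a^j\|_B^2\le\|y^j-p^j\|_B^2\le\theta\Delta/N\qquad(j\in\mathcal I).
\end{align*}
Now $\sum_iW_{ij}^2=W_{jj}$ and $\operatorname{tr}W=\operatorname{rank}\Phi\le2\dim U+1$. Orthogonality gives
\begin{align*}
 \sum_i\|\bar a^{\,i}\|_B^2=\sum_jW_{jj}\|a^j\|_B^2\le(2\dim U+1)\frac{\theta\Delta}N.
\end{align*}
Since $|\mathcal I|=N/2$ and $B\succeq\frac12I$, it follows from \eqref{eq_N} that
\begin{align*}
 \operatorname{avg}\|\bar a^{\,i}\|^2\le\frac{4(2\dim U+1)\theta\Delta}{N^2}\le\theta^2.
\end{align*}
Therefore
\begin{align}
 \operatorname{avg}\|\bar y^{\,i}-\bar p^{\,i}\|\le(1+\sqrt2)\theta. \label{eq_step1}
\end{align}

\emph{Step 2: the combination almost commutes with $T$.} By \eqref{eq_splitting} and \eqref{eq_T}, for every $p$ and $e=Bp$ we have
\begin{align}
 T(p)=T(0)+Je+\Gamma(\Pi e)+\xi(e),\qquad\|\xi(e)\|\le M\|e\|^2. \label{eq_Tsplit}
\end{align}
Put $e^j=Bp^j$, $\xi^j=\xi(e^j)$ and
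\begin{align*}
 c^j:=y^j-Je^j=T(0)+\Gamma(\Pi e^j)+\xi^j.
\end{align*}
The identity $\Phi W=\Phi$ says that
\begin{align}
 \sum_jW_{ij}=1,\qquad \Pi\bar e^{\,i}=\Pi e^i,\qquad \Pi\bar c^{\,i}=\Pi c^i. \label{eq_features}
\end{align}
The second of these and \eqref{eq_Tsplit} give $T(\bar p^{\,i})=J\bar e^{\,i}+c^i-\xi^i+\xi(\bar e^{\,i})$. By linearity, $\bar y^{\,i}=J\bar e^{\,i}+\bar c^{\,i}$. Since $\Gamma$ takes values in $U$, the first and third identities in \eqref{eq_features} give $c^i-\bar c^{\,i}=(I-\Pi)(\xi^i-\bar\xi^{\,i})$. Thus
\begin{align*}
 T(\bar p^{\,i})-\bar y^{\,i}=\xi(\bar e^{\,i})-\Pi\xi^i-(I-\Pi)\bar\xi^{\,i}.
\end{align*}
By Lemma~\ref{lem_loop}, $\|e^j\|\le\Delta$. By \eqref{eq_contraction}, each of the three terms on the right has average norm at most $M\Delta^2$. Hence
\begin{align}
 \operatorname{avg}\|T(\bar p^{\,i})-\bar y^{\,i}\|\le3M\Delta^2\le\tfrac32\theta. \label{eq_step2}
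\end{align}

\emph{Step 3: conclusion.} Adding \eqref{eq_step1} and \eqref{eq_step2} gives $\operatorname{avg}\|T(\bar p^{\,i})-\bar p^{\,i}\|\le4\theta$. Also $\operatorname{avg}\|\bar p^{\,i}\|\le\Delta$, by \eqref{eq_contraction} and Lemma~\ref{lem_loop}. The quantity minimized in the last line of the algorithm therefore has minimum at most $5$.
\end{proof}

\begin{theorem}\label{thm_solver}
Suppose $\|H\|\le2L$ and $\Delta\ge\theta$. If $\|T(0)\|<\Delta/2$, suppose also that $P$ has a $(\kappa,M)$-splitting at $x-\gamma g$. Then Algorithm~\ref{alg_inner} uses at most
\begin{align*}
 \min\Big\{4\sqrt{(2\kappa+1)\Delta/\theta},\ \Delta/(2\theta)\Big\}
\end{align*}
products with $H$ and at most $2\Delta/\theta$ evaluations of $P$. If $M\Delta^2\le\theta/2$, its output satisfies (a) or (b) of Assumption~\ref{ass_step}.
\end{theorem}
\begin{proof}
The number of products is the final value of $n$, which is at most $N$ and at most the number of moves. The loop evaluates $P$ at most once more than it moves, and the last line evaluates it at most $n/2$ times. Both counts now follow from Lemma~\ref{lem_loop}, \eqref{eq_N} and $\Delta\ge\theta$.

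If the algorithm returns because $S+\|y-p\|^2\ge\theta\Delta/4$, then Lemma~\ref{lem_loop} gives $\|p\|\le\Delta$ and
\begin{align*}
 \Theta(y,p)-L\|y-p\|^2\le m(0)-L(S+\|y-p\|^2)\le m(0)-L\theta\Delta/4.
\end{align*}
This is (a). The other exit in line~\ref{line_test} gives (b) directly, and the last line gives (b) by Lemma~\ref{lem_mix}.
\end{proof}

Each product can be replaced by one gradient evaluation. Some care is needed to keep the model Hessian symmetric.

\begin{lemma}\label{lem_fd}
Suppose Assumption~\ref{ass_smooth} holds, $\rho\le L^2/\epsilon$ and $\Delta\ge\theta$. Using one evaluation of $\nabla f$ per product, one can carry out an exact run of Algorithm~\ref{alg_inner} for some symmetric $H$ with $\|H-\nabla^2f(x)\|\le\omega:=L\theta/(16\Delta)$.
\end{lemma}
\begin{proof}
Maintain a Euclidean orthonormal basis $u_1,u_2,\dots$ of $V$. When $u_j$ is added, set $t_j=2^{-j}\omega\epsilon/L^2$ and $w_j=(\nabla f(x+t_ju_j)-g)/t_j$. Then
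\begin{align*}
 \|w_j-\nabla^2f(x)u_j\|\le\rho t_j/2\le2^{-j-1}\omega.
\end{align*}
As the value of $Hu_j$, use
\begin{align}
 w_j+\sum_{i<j}(u_j^\top w_i-u_i^\top w_j)u_i. \label{eq_product}
\end{align}
After any number $n$ of products, extend $u_1,\dots,u_n$ to an orthonormal basis of $\RR^d$. Define a symmetric $H$ by setting, for $i\ge j$,
\begin{align*}
 u_i^\top Hu_j=u_i^\top w_j\quad(j\le n),\qquad u_i^\top Hu_j=u_i^\top\nabla^2f(x)u_j\quad(j>n).
\end{align*}
Then $Hu_j$ equals \eqref{eq_product} for every $j\le n$, and
\begin{align*}
 \|H-\nabla^2f(x)\|_F^2\le2\sum_{j\ge1}4^{-j-1}\omega^2\le\omega^2.
\end{align*}
So every initial part of the run, and hence the whole run, is exact for a matrix with the required properties.
\end{proof}

We can now state the general complexity result.

\begin{theorem}\label{thm_main}
Suppose Assumptions~\ref{ass_smooth} and~\ref{ass_splitting} and condition \eqref{eq_range} hold. Run Algorithm~\ref{alg_outer} with Algorithm~\ref{alg_inner} as subproblem solver, implemented as in Lemma~\ref{lem_fd}. It returns an $\epsilon$-stationary point after
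\begin{align}
 O\big(\sqrt{\kappa+1}\,D_\epsilon L^{1/2}\bar\rho^{1/4}\epsilon^{-7/4}\big) \label{eq_main}
\end{align}
evaluations of $\nabla f$, $O(D_\epsilon\bar\rho^{1/2}\epsilon^{-3/2})$ evaluations of $F$, and $O(D_\epsilon L\epsilon^{-2})$ evaluations of $P$.
\end{theorem}
\begin{proof}
Every iterate has $F(x_k)\le F(x_0)$. If $\|T_k(0)\|<\Delta_k/2$, then $\pi(x_k)=4L\|T_k(0)\|\le2L\Delta_0\le G$, so Assumption~\ref{ass_splitting} supplies the splitting. If $\Delta_k\le\Delta_*$, then $M\Delta_k^2\le\theta/8$ by \eqref{eq_constants}. Theorem~\ref{thm_solver} and Lemma~\ref{lem_fd} therefore verify Assumption~\ref{ass_step}, and Theorem~\ref{thm_outer} applies.

Including the gradient in $v_k$, the number of gradients evaluated at iteration $k$ is at most
\begin{align}
 5\sqrt{\frac{(2\kappa+1)\Delta_k}\theta}=5\Delta_k\sqrt{\frac{2\kappa+1}{\theta\Delta_k}}. \label{eq_cost}
\end{align}
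The only other gradient needed is $\nabla f(x_0)$. Using $\Delta_k\ge\Delta_*/2$ under the last square root and summing by \eqref{eq_radii} gives \eqref{eq_main}. Each iteration evaluates $F$ once and $P$ at most $2\Delta_k/\theta$ times, which gives the other two bounds.
\end{proof}

\begin{remark}
For $h=0$, \eqref{eq_main} recovers the rate of \cite{LL23}, with no logarithmic factor. For an arbitrary convex $h$ we may take $U=\RR^d$ and $M=0$. The second term of the minimum in Theorem~\ref{thm_solver} then gives $O(D_\epsilon L\epsilon^{-2})$ gradients, in agreement with \cite{HMT26}.
\end{remark}

\section{Sparse and Low-Rank Regularizers}\label{sec_penalties}

Let $x\in\RR^d$ consist of blocks $X_b$. Each block ranges over a space of rectangular matrices or a space of symmetric matrices, with the Frobenius inner product. Write $\sigma_i(X_b)$ for the singular values of a rectangular block and for the eigenvalues of a symmetric block. We consider
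\begin{align}
 h(x)=\sum_b\sum_i\vartheta_b(\sigma_i(X_b)),\qquad \vartheta_b(0)=0,\qquad \vartheta_b(t)\ge\lambda|t|\quad(t\in\RR), \label{eq_h}
\end{align}
where $\lambda>0$ and each $\vartheta_b\colon\RR\to[0,+\infty]$ is lower semicontinuous and convex. For rectangular blocks, $\vartheta_b$ must also be even.

The choice $\vartheta_b(t)=\lambda|t|$ gives the $\ell_1$ penalty for scalar blocks, the group lasso for vector blocks, and the nuclear norm for one matrix block. The class also contains the elastic net, the $\ell_1$ penalty with bounds that allow zero, and a trace penalty on the positive semidefinite cone.

Put $\tau:=\gamma\lambda$. The map $P$ applies $\varphi_b:=\prox_{\gamma\vartheta_b}$ to each $\sigma_i(X_b)$ and keeps the singular vectors or eigenvectors \cite[Chapters~6 and~7]{Bec17}. Each $\varphi_b$ is nondecreasing and $1$-Lipschitz continuous. It vanishes on $[-\tau,\tau]$ because $[-\lambda,\lambda]\subseteq\partial\vartheta_b(0)$.

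\subsection{Splitting the Proximity Operator}

The following estimate holds however close the eigenvalues are to each other or to the kinks of $\varphi$.

\begin{lemma}\label{lem_matrix}
Let $\varphi\colon\RR\to\RR$ be nondecreasing, $1$-Lipschitz continuous and zero on $[-\tau,\tau]$. Let $Z_0$ be symmetric, let $Q$ be its spectral projector for the eigenvalues outside $[-\tau/2,\tau/2]$, and put $\Pi E=QEQ$. There is a linear map $J$ on symmetric matrices, with $\Pi J=0$, such that for every symmetric $E$,
\begin{align*}
 \|\varphi(Z_0+E)-\varphi(Z_0+\Pi E)-JE\|_F\le\frac{2\sqrt3}\tau\|E\|_F^2.
\end{align*}
Moreover, $\varphi(Z_0+\Pi E)$ lies in the range of $\Pi$.
\end{lemma}
\begin{proof}
Put $Z=Z_0+E$, $Z'=Z_0+\Pi E$ and $Q^\perp=I-Q$. Let $(v_l)$ be an orthonormal basis of the range of $Q^\perp$ with $Z_0v_l=\mu_lv_l$, so $|\mu_l|\le\tau/2$. Then $Z'v_l=\mu_lv_l$ and $\varphi(Z')v_l=0$. This proves the last assertion.

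Define $\psi_l(t)=\varphi(t)/(t-\mu_l)$ for $|t|>\tau$ and $\psi_l(t)=0$ otherwise. This function is continuous, with values in $[0,1]$. For almost every $t$ with $|t|>\tau$, its derivative is $(\varphi'(t)-\psi_l(t))/(t-\mu_l)$. Hence $\psi_l$ is $(2/\tau)$-Lipschitz continuous, and
\begin{align}
 \|\psi_l(Z)-\psi_l(Z_0)\|_F\le\frac2\tau\|E\|_F. \label{eq_lip}
\end{align}
To see \eqref{eq_lip}, take eigenvectors $Za=\alpha a$ and $Z_0b=\beta b$. Then $a^\top(\psi_l(Z)-\psi_l(Z_0))b=(\psi_l(\alpha)-\psi_l(\beta))a^\top b$ and $a^\top Eb=(\alpha-\beta)a^\top b$, and we sum squares over two orthonormal eigenbases.

Set
\begin{align*}
 K:=\sum_l\psi_l(Z_0)Ev_lv_l^\top,\qquad JE:=K+K^\top,\qquad \Xi:=\varphi(Z)-\varphi(Z')-JE.
\end{align*}
Since $\psi_l$ vanishes on $[-\tau,\tau]$, we have $K=QKQ^\perp$, and so $\Pi J=0$.

\emph{Step 1: the part $\Xi Q^\perp$.} We have $\varphi(Z)v_l=\psi_l(Z)(Z-\mu_lI)v_l=\psi_l(Z)Ev_l$. Thus $\Xi v_l=(\psi_l(Z)-\psi_l(Z_0))Ev_l$. Applying \eqref{eq_lip} and summing squares over $l$ gives
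\begin{align}
 \|\Xi Q^\perp\|_F\le\frac2\tau\|E\|_F^2. \label{eq_offcore}
\end{align}

\emph{Step 2: the part $Q\Xi Q$.} The range of $Q$ has an orthonormal basis of eigenvectors of $Z'$. Let $u$ be one of them, with eigenvalue $t'$. For $t\ne t'$, put $\chi(t)=(\varphi(t)-\varphi(t'))/(t-t')\in[0,1]$, and let $\chi(t')$ be any limit point of $\chi(t)$ as $t\to t'$. The identity
\begin{align*}
 \varphi(t)-\varphi(t')=(t-t')\psi_l(t')+(t-\mu_l)\big(\psi_l(t)-\psi_l(t')\big)
\end{align*}
shows that $|\chi(t)-\psi_l(t')|\le(2/\tau)|t-\mu_l|$ for all $t$ and $l$. Since $Qv_l=0$,
\begin{align*}
 \|Q\chi(Z)v_l\|\le\|(\chi(Z)-\psi_l(t')I)v_l\|\le\frac2\tau\|(Z-\mu_lI)v_l\|=\frac2\tau\|Ev_l\|.
\end{align*}
Hence $\|Q\chi(Z)Q^\perp\|_F\le(2/\tau)\|E\|_F$. Also $(Z-t'I)u=(Z-Z')u=Q^\perp Eu$. Therefore
\begin{align*}
 Q\Xi u=Q(\varphi(Z)-\varphi(t')I)u=Q\chi(Z)(Z-t'I)u=Q\chi(Z)Q^\perp Eu,
\end{align*}
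which has norm at most $(2/\tau)\|E\|_F\|Eu\|$. Summing squares over $u$ gives
\begin{align}
 \|Q\Xi Q\|_F\le\frac2\tau\|E\|_F^2. \label{eq_core}
\end{align}

As $\Xi$ is symmetric, $\|\Xi\|_F^2\le2\|\Xi Q^\perp\|_F^2+\|Q\Xi Q\|_F^2$. The result follows from \eqref{eq_offcore} and \eqref{eq_core}.
\end{proof}

\begin{lemma}\label{lem_blocks}
Let $h$ be given by \eqref{eq_h}, let $z$ have blocks $Z_b$, and let $r_b$ be the number of indices $i$ with $|\sigma_i(Z_b)|>\tau/2$. Then $P$ has a $(\sum_br_b^2,\,5/\tau)$-splitting at $z$ with $\Pi J=0$. Moreover,
\begin{align}
 \sum_br_b\le\frac{4\|z-P(z)\|^2}{\tau^2}. \label{eq_count}
\end{align}
\end{lemma}
\begin{proof}
Consider one block at a time. For a symmetric block, Lemma~\ref{lem_matrix} gives a splitting with $U$ equal to the range of $\Pi$, $\dim U\le r_b^2$ and $\Gamma(E)=\varphi_b(Z_b+E)-\varphi_b(Z_b)$.

For a rectangular block, use the dilation
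\begin{align*}
 \mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \|\mathcal D(X)\|_F^2=2\|X\|_F^2.
\end{align*}
Since $\varphi_b$ is odd, $\varphi_b(\mathcal D(X))=\mathcal D(P(X))$. For $Z_0=\mathcal D(Z_b)$, the projector $Q$ is $\operatorname{diag}(Q_1,Q_2)$, where $Q_1$ and $Q_2$ project onto the leading $r_b$ left and right singular vectors. Taking upper right blocks in Lemma~\ref{lem_matrix} gives a splitting with $\Pi E=Q_1EQ_2$, $\dim U=r_b^2$ and constant $2\sqrt6/\tau<5/\tau$.

Take the direct sum of these splittings. Its constant is still at most $5/\tau$, because $(\sum_b\|E_b\|_F^4)^{1/2}\le\sum_b\|E_b\|_F^2$.

Finally, $t-\varphi_b(t)$ is nondecreasing and equals $t$ on $[-\tau,\tau]$. So each index counted by $r_b$ contributes at least $\tau^2/4$ to $\|z-P(z)\|^2$, which proves \eqref{eq_count}.
\end{proof}

\subsection{Gradient Complexity}

\begin{assumption}\label{ass_gradient}
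We have $\|\nabla f(x)\|\le G$ whenever $F(x)\le F(x_0)$.
\end{assumption}

If $f$ is bounded below and $h\ge0$, this holds with $G^2=2L(F(x_0)-\inf f)$, because $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$. It therefore covers every nonnegative loss satisfying Assumption~\ref{ass_smooth}.

\begin{theorem}\label{thm_penalties}
Let $h$ be given by \eqref{eq_h}, and suppose Assumptions~\ref{ass_smooth} and~\ref{ass_gradient} hold. Put
\begin{align*}
 s:=\max\{1,G^2/\lambda^2\},\qquad \bar\rho=\rho+20L^2/\lambda,
\end{align*}
and suppose \eqref{eq_range} holds. The method of Theorem~\ref{thm_main} finds an $\epsilon$-stationary point with $O(D_\epsilon L\epsilon^{-2})$ evaluations of $P$, and its number of gradient evaluations is
\begin{enumerate}[(i)]
\item $O(s\,D_\epsilon L^{1/2}\bar\rho^{1/4}\epsilon^{-7/4})$ for arbitrary blocks, in particular for the nuclear norm;
\item $O(\sqrt s\,D_\epsilon L^{1/2}\bar\rho^{1/4}\epsilon^{-7/4})$ for vector blocks, in particular for the group lasso;
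\item $O(s\,D_\epsilon\bar\rho^{1/2}\epsilon^{-3/2})$ for scalar blocks, in particular for the $\ell_1$ norm.
\end{enumerate}
These bounds do not depend on the number or the sizes of the blocks.
\end{theorem}
\begin{proof}
Let $F(x)\le F(x_0)$, $\pi(x)\le G$ and $z=x-\gamma\nabla f(x)$. Then
\begin{align*}
 \|z-P(z)\|\le\gamma\|\nabla f(x)\|+\gamma\pi(x)\le2\gamma G,
\end{align*}
so \eqref{eq_count} gives $\sum_br_b\le16s$. By Lemma~\ref{lem_blocks}, Assumption~\ref{ass_splitting} holds with $M=5/\tau=20L/\lambda$ and $\kappa=256s^2$. For vector or scalar blocks we have $r_b\le1$, so it holds with $\kappa=16s$. Theorem~\ref{thm_main} now gives (i), (ii) and the bound for $P$.

For (iii), we show that iteration $k$ uses $O(s\Delta_k/\Delta_*)$ gradients. The claim then follows from \eqref{eq_radii}. An iteration that returns at the first test uses one gradient, so consider any other iteration, and put $z=x_k-\gamma\nabla f(x_k)$. Here $U$ is spanned by the coordinate vectors with $|z_i|>\tau/2$, and $\dim U\le16s$.

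Suppose $\Delta_k\le\tau/2$. Every $p$ in the loop has $\|Bp\|\le\tau/2$, by Lemma~\ref{lem_loop}. So the coordinates of $z+Bp$ outside $U$ lie in $[-\tau,\tau]$, and $x_k+T_k(p)\in U$. Thus $V\subseteq U+\spn\{x_k\}$. Since $\dim V=n$, the iteration uses at most $16s+2$ gradients. This is $O(s\Delta_k/\Delta_*)$ because $\Delta_k\ge\Delta_*/2$.

Suppose instead that $\Delta_k>\tau/2$. Since $\bar\rho\ge20L^2/\lambda$,
\begin{align*}
 \theta\Delta_k\ge\frac{\epsilon\lambda}{256L^2}\ge\Delta_*^2.
\end{align*}
By \eqref{eq_cost}, the iteration uses $O(\sqrt s\,\Delta_k/\Delta_*)$ gradients.
\end{proof}

\begin{remark}
For scalar blocks and $\Delta_0\le\tau/2$, one may set $N=\infty$ and omit the last five lines of Algorithm~\ref{alg_inner}. The loop still terminates by Lemma~\ref{lem_loop}, and the proof of (iii) is unchanged. The method then uses $h$ only through its values and its proximity operator, as PPG does.
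\end{remark}

The same splitting applies to some constraints, including boxes, products of Euclidean balls and spectral norm balls.

\begin{corollary}
Let $h$ be the indicator function of $\{x:|\sigma_i(X_b)|\le R\text{ for all }b,i\}$. Suppose Assumptions~\ref{ass_smooth} and~\ref{ass_gradient} hold, and $\|x\|\le R_0$ whenever $F(x)\le F(x_0)$. Then, under \eqref{eq_range}, Theorem~\ref{thm_main} applies with $M=5/R$ and $\kappa=16(R_0+\gamma G)^4/R^4$.
\end{corollary}
\begin{proof}
Here $I-P$ is soft thresholding at level $R$. Lemma~\ref{lem_blocks} with $\tau=R$ gives a splitting $(U,J,\Gamma)$ of $I-P$. Then $(U,\ I-\Pi-J,\ u\mapsto u-\Gamma(u))$ is a splitting of $P$ with the same constants. At $z=x-\gamma\nabla f(x)$ we have $\sum_br_b\le4\|z\|^2/R^2\le4(R_0+\gamma G)^2/R^2$.
\end{proof}

\subsection{Optimality of the Exponent $7/4$}

We use the following known lower bound for smooth problems.

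\begin{proposition}\label{prop_smooth}
There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. Consider functions $f_0\colon\RR^n\to\RR$, with $n$ arbitrary, that have $1$-Lipschitz gradient and Hessian and satisfy $f_0(0)-\inf f_0\le1$. Any method that uses values and gradients to find $u$ with $\|\nabla f_0(u)\|\le\epsilon$, deterministically or with probability at least $2/3$, needs $c\,\epsilon^{-7/4}$ evaluations in the worst case.
\end{proposition}
\begin{proof}
See \cite{Zho26} for deterministic methods and \cite{ZWZ26} for randomized methods.
\end{proof}

\begin{theorem}\label{thm_lower}
For each $\lambda>0$ there are $L,\rho,D,G$, depending only on $\lambda$, with the following property. Consider problems of arbitrary size that satisfy Assumptions~\ref{ass_smooth} and~\ref{ass_gradient}, with $h$ the group lasso of weight $\lambda$. For all sufficiently small $\epsilon$, any method that uses values and gradients of $f$ needs $c\,\epsilon^{-7/4}$ evaluations in the worst case to find an $\epsilon$-stationary point with probability at least $2/3$. The same holds for the nuclear norm.
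\end{theorem}
\begin{proof}
Both families contain $h(x)=\lambda\|x\|$, as the case of one group or one column. Let $f_0$ be as in Proposition~\ref{prop_smooth}, write $x=(t,u)\in\RR\times\RR^n$, and take $x_0=0$. Fix a smooth function $\nu$ on $[0,\infty)$ that is constant near zero, with $0\le\nu'\le1$ and $\nu(r)=r$ for $r\ge1$. Define
\begin{align*}
 f_1(x):=f_0(u)+\tfrac12(2\lambda+1)(t-2)^2,\qquad f(x):=f_1(x)-\lambda\nu(\|x\|).
\end{align*}
The first three derivatives of $x\mapsto\nu(\|x\|)$ are bounded in operator norm, independently of $n$. This gives $L$ and $\rho$. Since $|F-f_1|\le\lambda$, the gap $F(0)-\inf F$ is bounded in terms of $\lambda$, and so is $f_1-\inf f_1$ on the set $\{F\le F(0)\}$. The inequality $\|\nabla f_1\|^2\le2(2\lambda+1)(f_1-\inf f_1)$ then gives $G$.

If $\|x\|<1$, every element of $\nabla f(x)+\partial h(x)$ has first coordinate at most $-(2\lambda+1)+2\lambda=-1$. If $\|x\|\ge1$, this set is $\{\nabla f_1(x)\}$. Hence, for $\epsilon<1$, every $\epsilon$-stationary point $(t,u)$ has $\|\nabla f_0(u)\|\le\epsilon$. One evaluation of $(f_0,\nabla f_0)$ simulates one evaluation of $(f,\nabla f)$, so Proposition~\ref{prop_smooth} applies.
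\end{proof}

\section{Conclusion and Future Work}

For the standard sparsity and rank penalties, a nonsmooth trust-region method can use asymptotically fewer than $\epsilon^{-2}$ gradients, even when every Hessian-vector product is counted. The optimal dimension-free exponent is $7/4$ for the group lasso and the nuclear norm, and at most $3/2$ for the $\ell_1$ norm.

The improvement is in evaluations of $f$ and its gradient. The method still takes $O(\epsilon^{-2})$ proximal steps, with a subspace projection at each step of the inner loop, so it is aimed at problems where gradients dominate the cost. We have not tested it numerically. The constants grow as $\lambda\to0$, and we have not shown that the exponent $3/2$, or the dependence on $\kappa$ and $G/\lambda$, is optimal. It would also be useful to carry out the last step of Algorithm~\ref{alg_inner} without knowing $\Pi$, and to determine the exponent for penalties outside \eqref{eq_h}, such as total variation.

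\end{document}
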